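\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\argmax}{argmax}

\title{Sharp Approximation Ratios of Single-Output Non-Smooth DASF\\
for Sum-of-Correlations Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-smooth distributed adaptive signal fusion (NS-DASF) algorithm computes spatial filters under non-convex per-node constraints, but its existing guarantees stop at stationarity. We determine how far they can be improved towards global optimality for the NP-hard sum-of-correlations problem, assuming a fully-connected network, exact statistics and globally solved local problems. Every second-order stationary fixed point is within a factor $\rho=2.62\ldots$ of the optimal output power, whatever the size of the network. For single-output filters, a randomly initialized run almost surely converges to such a point if the local solver includes a small proximal term. Without that term, the same holds for almost all convergent runs, given generic covariances and equally sized nodes. We then construct open sets of single-output problems on which the loss is arbitrarily close to $\rho$ with probability arbitrarily close to one. Finally, we show that an $\ell_1$ penalty of any positive weight raises the worst-case power loss of the single-output algorithm (without proximal term) to exactly the number of nodes.
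\end{abstract}

\section{Introduction}

Many spatial filters used in wireless sensor networks are defined by non-convex problems. A standard example is the sum-of-correlations (SUMCORR) form of canonical correlation analysis \cite{kettenring}, in which each node extracts unit-variance signals that should agree as much as possible with those of the other nodes. This problem is NP-hard even for a single output \cite{rupnik}. Semidefinite relaxations approximate it within a constant factor \cite{rupnik,bks}, but they are built from the network-wide covariance matrix, which no node observes.

The NS-DASF algorithm of Hovine and Bertrand \cite{source} handles per-node constraints and non-smooth regularizers while exchanging only compressed signals, and SUMCORR is one of its intended applications \cite[Eq.~(7)]{journal}. At each iteration, one node re-optimizes its own filter together with a small matrix $G_k$ for every other node. The known results establish convergence to stationary points under technical conditions \cite{source,journal,part2,inexact}. Plain block coordinate ascent, which has no $G_k$, enjoys the same kind of guarantee \cite{won}. These results therefore say neither how good the limit is, nor what the matrices $G_k$ add to its quality.

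Global results for local SUMCORR methods include optimality for nonnegative irreducible matrices \cite{zhang} and a posteriori certificates \cite{won}. Closest to our work are the Grothendieck-type inequalities for local maxima of rank-$m$ factorizations of semidefinite programs \cite{montanari,mei}, whose sharp constant for positive semidefinite costs is $(m-1)/m$ \cite{sharp}. These concern covariances of the special form $C\otimes I_m$. For general covariances, we will see that single-output block coordinate ascent admits no constant factor at all.

In this paper, we show that the matrices $G_k$ restore a constant factor, and we compute it exactly. It is
\begin{equation}\label{eq:rho}
\rho=1+\tau^2\approx 2.622,\qquad\text{where $\tau>0$ solves}\quad \tau\sqrt{1+\tau^2}-\arsinh\tau=1 .
\end{equation}
Theorem~\ref{th:fixed} proves this bound at second-order stationary fixed points. Theorem~\ref{th:random} transfers it to randomly initialized single-output runs, under the conditions listed in the abstract. Theorem~\ref{th:lower} gives a matching lower bound that survives both random initialization and perturbation of the data. Theorem~\ref{th:l1} shows that no constant factor remains once an $\ell_1$ penalty is added. To our knowledge, no approximation ratio was previously known for NS-DASF on this problem.

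\section{Problem Statement}

Each of $K\ge2$ nodes observes a real $M_k$-channel signal $y_k(t)$, and the stacked signal $y(t)$ has covariance $R\succ0$, with blocks $R_{kl}$. A filter $X$ consists of blocks $X_k\in\R^{M_k\times Q}$, where $Q<M_k$. The SUMCORR problem maximizes the power of $X^Ty(t)$ subject to $X_k^TR_{kk}X_k=I$. Each node can whiten its own signal, so we take $R$ in the set $\Rc$ of positive definite matrices with $R_{kk}=I$. The problem becomes\footnote{This is an instance of \cite[Eq.~(1)]{source}. To obtain a cost with compact sublevel sets, minimize $c\norm{X}^2-p(X)$ for large $c$. The added term is constant on $\D$.}
\begin{equation}\label{eq:problem}
p^\star=\max_{X\in\D}p(X),\qquad p(X)=\tr(X^TRX),\qquad \D=\{X\mid X_k^TX_k=I\ \ \forall k\}.
\end{equation}
Open and null subsets of $\Rc$ are understood with respect to the entries of the blocks $R_{kl}$, $k<l$. Unmarked norms are Euclidean or Frobenius norms.

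A point $X\in\D$ is \emph{stationary} if there are symmetric matrices $\Lambda_k$ such that
\begin{equation}\label{eq:first}
(RX)_k=X_k\Lambda_k\quad\forall k,
\end{equation}
in which case $p(X)=\sum_k\tr\Lambda_k$. It is \emph{second-order stationary} if, in addition,
\begin{equation}\label{eq:second}
\tr(\Xi^TR\,\Xi)\le\sum_k\tr(\Xi_k\Lambda_k\Xi_k^T)\quad\text{whenever every $X_k^T\Xi_k$ is skew-symmetric.}
\end{equation}
Both conditions hold at local maximizers. When $Q=1$, we write $x_k$ and $\lambda_k$ for $X_k$ and $\Lambda_k$.

\section{Non-Smooth DASF}

As in the analysis of \cite{source}, the network is fully connected, the statistics are exact and the local problems are solved globally. The filters available to the updating node $q$ form the set
\[
\D_q(X)=\{Y\in\D\mid Y_k=X_kG_k\text{ with }G_k\in O(Q),\ \ \forall k\ne q\},
\]
where $O(Q)$ is the orthogonal group. With $q=(i\bmod K)+1$, the update is
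\begin{equation}\label{eq:update}
X^{i+1}\in\argmax_{Y\in\D_q(X^i)}\ p(Y)-\mu\norm{Y}_1-\delta\norm{Y-X^i}^2 ,
\end{equation}
with ties resolved in favor of a solution nearest to $X^i$. The case $\delta=0$ is \cite[Algorithm~1]{source}, and $\delta>0$ corresponds to the regularized exact solver of \cite{inexact}. \emph{We set $\mu=0$ everywhere except in Theorem~\ref{th:l1}.} Random initialization means that $X^0$ is uniform on $\D$.

For $Q=1$, the $G_k$ are signs $s_k$, and \eqref{eq:update} can be solved by trying $2^{K-1}$ patterns. Given the signs, the new blocks are
\begin{equation}\label{eq:explicit}
x_k^+=s_kx_k\ \ (k\neq q),\qquad x_q^+=\frac{h_q(x^+)+\delta x_q}{\norm{h_q(x^+)+\delta x_q}},\qquad h_q(x)=\sum_{k\ne q}R_{qk}x_k,
\end{equation}
provided that the denominator is nonzero.

We call $X$ a \emph{fixed point} if it solves \eqref{eq:update} with $X^i=X$ for every $q$. Fixed points are stationary, because block $q$ is free in the $q$-th local problem. For a unit vector $u$, replacing $X_k$ by $X_k(I-2uu^T)$ changes $p$ by $4-4u^T\Lambda_ku$ at a proximal cost of $4\delta$. Every fixed point therefore satisfies
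\begin{equation}\label{eq:mult}
\Lambda_k\succeq(1-\delta)I\quad\forall k .
\end{equation}

\section{Convergence and Approximate Optimality}

Any competing filter splits into a part inside the current column spaces and a part orthogonal to them. The optimization over the $G_k$ controls the first part, and \eqref{eq:second} controls the second. We first turn this observation into a bound at fixed points, and then study which fixed points are reached. Let $\rho_1=\rho$, and $\rho_Q=9/4$ for $Q\ge2$.

\begin{lemma}\label{lem:key}
Let $A=[A_1,\dots,A_K]$. Suppose that $X\in\D$ satisfies \eqref{eq:first} and \eqref{eq:second} with $A^TA$ in place of $R$ and with all $\Lambda_k\succ0$. Then
\[
\max_{Y\in\D}\norm{AY}^2\le\rho_QB,\qquad\text{where}\quad B=\max_{G_1,\dots,G_K\in O(Q)}\Big\lVert\sum_kA_kX_kG_k\Big\rVert^2 .
\]
\end{lemma}

\begin{proof}
\emph{Case $Q=1$.} Scale $A$ so that $z=Ax$ is a unit vector. Then $\sum_k\lambda_k=1$, $B\ge1$ and $A_k^Tz=\lambda_kx_k$. Fix a unit vector $u$ and write
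\[
A_k^Tu=\lambda_k(\xi_kx_k+w_k),\qquad w_k\perp x_k .
\]
By \eqref{eq:second}, $\sum_k\lambda_k\norm{w_k}^2=u^TAw\le\norm{Aw}\le(\sum_k\lambda_k\norm{w_k}^2)^{1/2}$. Hence $\sum_k\lambda_k\norm{w_k}^2\le1$. For every real $a$, the definition of $B$ gives
\[
\sum_k\lambda_k|\xi_k-a|=\sum_k|(u-az)^TA_kx_k|\le\sqrt B\,\norm{u-az}.
\]
We combine these two bounds through the scalar inequality
\begin{equation}\label{eq:huber}
\sqrt{\xi^2+\omega^2}\le\frac1{2\tau}\Big(\omega^2+\int_{-\tau}^{\tau}|\xi-a|\,da\Big).
\end{equation}
For $|\xi|\le\tau$, the integral is $\xi^2+\tau^2$ and \eqref{eq:huber} is the AM--GM inequality. For $|\xi|>\tau$, the integral is $2\tau|\xi|$, and the left side is at most $|\xi|+\omega^2/(2|\xi|)$.

Since $\norm{u-az}+\norm{u+az}\le2\sqrt{1+a^2}$, we obtain
\begin{align*}
\max_{Y\in\D}u^TAY=\sum_k\lambda_k\sqrt{\xi_k^2+\norm{w_k}^2}
&\le\frac{\sqrt B}{2\tau}\Big(1+\int_{-\tau}^\tau\sqrt{1+a^2}\,da\Big)\\
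&=\frac{\sqrt B}{2\tau}\big(1+\arsinh\tau+\tau\sqrt{1+\tau^2}\big)=\sqrt{\rho B},
\end{align*}
where the last step uses \eqref{eq:rho}. Maximizing over $u$ proves the claim.

\emph{Case $Q\ge2$.} We use random tangent directions, in the manner of \cite{mei,mcrae}. Write $Y_k=X_kC_k+T_k$ with $X_k^TT_k=0$, so that $C_k^TC_k+T_k^TT_k=I$. Let $O$ be Haar distributed on $O(Q)$, and set
\[
\Xi_k=X_k(C_kO-O^TC_k^T)+T_kO .
\]
The identities $\E[OCO]=C^T/Q$ and $\E[O^TCO]=(\tr C)I/Q$ give
\[
\E[\Xi_kO^T]=Y_k-X_kC_k/Q,\qquad \E[\Xi_k^T\Xi_k]=I+(1-2/Q)C_kC_k^T\preceq(2-2/Q)I .
\]
By Jensen's inequality and \eqref{eq:second}, $\norm{A\,\E[\Xi O^T]}^2\le(2-2/Q)\norm{AX}^2\le(2-2/Q)B$. Each contraction $C_k$ is a convex combination of orthogonal matrices, so $\norm{\sum_kA_kX_kC_k}^2\le B$. Thus $\norm{AY}\le(\sqrt{2-2/Q}+1/Q)\sqrt B\le\frac32\sqrt B$.
\end{proof}

\begin{theorem}\label{th:fixed}
Let $R\in\Rc$ and $0\le\delta<\lambda_{\min}(R)/5$. Every second-order stationary fixed point $X$ satisfies $p(X)\ge p^\star/\rho_Q\ge p^\star/\rho$.
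\end{theorem}

\begin{proof}
Factor $R-4\delta I=A^TA$, so that $\norm{AY}^2=p(Y)-4\delta KQ$ on $\D$. Conditions \eqref{eq:first} and \eqref{eq:second} hold for $A^TA$ with multipliers $\Lambda_k-4\delta I$. These are positive definite by \eqref{eq:mult}, since $\lambda_{\min}(R)\le1$.

Let $Y_k=X_kG_k$ with all $G_k\in O(Q)$. Both $Y$ and $-Y$ lie in $\D_q(X)$, and one of them is within squared distance $2KQ$ of $X$. Hence $p(Y)\le p(X)+2\delta KQ$, that is, $B\le p(X)-2\delta KQ$. Lemma~\ref{lem:key} and $\rho_Q\ge2$ now yield
\[
p^\star\le\rho_Q\big(p(X)-2\delta KQ\big)+4\delta KQ\le\rho_Q\,p(X).\qedhere
\]
\end{proof}

Since $p$ never decreases along a run, a fixed point that attracts a neighborhood is a local maximizer, and is covered by Theorem~\ref{th:fixed}.

From now on $Q=1$. We show that fixed points violating \eqref{eq:second} are almost never reached. The plan is that of \cite{lee}: show that the locally trapped points form a null set, then pull this set back. Our update is discontinuous and non-invertible, so both steps need their own argument. An update that changes no sign satisfies
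\begin{equation}\label{eq:relation}
x_k^+=x_k\ \ (k\ne q),\qquad \big(I-x_q^+x_q^{+T}\big)\big(h_q(x)+\delta x_q\big)=0 .
\end{equation}

\begin{lemma}\label{lem:saddle}
Let $\bar x$ be a fixed point violating \eqref{eq:second}. If $\delta=0$, assume that $\lambda_k\ne1$ for all $k$. Then $\bar x$ has an open product neighborhood $U\subset\D$ with the following property. The starting points of the sequences that obey \eqref{eq:relation} for $q=1,\dots,K,1,\dots$ and never leave $U$ form a null set $W$.
\end{lemma}

\begin{proof}
Let $T$ be the tangent space at $\bar x$, and use the orthogonal projection onto $T$ as a chart. Define the symmetric operator $H$ on $T$ by $\langle\Delta,H\Delta\rangle=\Delta^TR\Delta-\sum_k\lambda_k\norm{\Delta_k}^2$. It has a positive eigenvalue. Put $r_q=\lambda_q-1+\delta$. By \eqref{eq:mult} and the hypothesis, $r_q+\delta>0$.

Linearizing one round of \eqref{eq:relation} at $\bar x$ gives the following relations on $\Delta^0,\dots,\Delta^K\in T$. The step $d_q=\Delta^q-\Delta^{q-1}$ is supported on block $q$, where $r_qd_q=(H\Delta^{q-1})_q$. As $\langle d_q,Hd_q\rangle=(1-\lambda_q)\norm{d_q}^2$, this step increases $\langle\Delta,H\Delta\rangle$ by $(r_q+\delta)\norm{d_q}^2$. With $\ell=\sum_q\norm{d_q}$, the same relations give $\norm{H\Delta^0}=O(\ell)$. There are thus constants $c,C>0$ such that
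\[
\langle\Delta^K,H\Delta^K\rangle\ge\langle\Delta^0,H\Delta^0\rangle+c\ell^2,\qquad \langle\Delta^0,H\Delta^0\rangle\le C^2\ell^2 .
\]
Define $\Phi(\Delta)=\max(\langle\Delta,H\Delta\rangle,0)^{1/2}-\kappa\norm\Delta$. Choose $\kappa>0$ so small that $4\kappa C+4\kappa^2\le c$ and that $\Phi(\xi)>0$ for some $\xi\in T$.

If $\Phi(\Delta^0)\ge0$, the square root grows by at least $2\kappa\ell$ over the round, so $\Phi(\Delta^K)\ge\Phi(\Delta^0)+\kappa\ell$. Moreover $\max_q\norm{\Delta^q}\le(1+C/\kappa)\ell$. Hence, for some $c'>0$,
\begin{equation}\label{eq:cone}
\Phi(\Delta^0)\ge0\ \Longrightarrow\ \Phi(\Delta^K)\ge\Phi(\Delta^0)+2c'\max_{0\le q\le K}\norm{\Delta^q}.
\end{equation}
For small enough $U$, \eqref{eq:cone} also holds, with $c'$ in place of $2c'$, for the difference of any two rounds of \eqref{eq:relation} in $U$. Otherwise, take violating pairs converging to $\bar x$ and divide their differences by $\max_q\norm{\Delta^q}$. A subsequence converges to a solution of the linearized relations that violates \eqref{eq:cone}, because $\Phi$ is continuous and homogeneous.

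Since $\Phi(\Delta)=O(\norm\Delta)$, a positive value of $\Phi$ grows geometrically from round to round. This is impossible for two sequences that stay in $U$. So $\Phi\le0$ on differences of points of $W$, and of its closure. That closure meets each line parallel to $\xi$ at most once, and is null by Fubini's theorem.
\end{proof}

\begin{theorem}\label{th:random}
Let $Q=1$ and initialize at random.
\begin{itemize}
\item[(a)] For every $R\in\Rc$ and $0<\delta<\lambda_{\min}(R)/5$, the iterates converge. Almost surely, the limit is a second-order stationary fixed point, and so has power at least $p^\star/\rho$.
\item[(b)] Let $\delta=0$ and $M_1=\dots=M_K$. For almost every $R\in\Rc$, almost surely, if the iterates converge then their limit has the same properties.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: convergence for $\delta>0$.} This step is standard \cite{absil,won}. Let $V=\lim_ip(x^i)$, let $\psi_j=V-p(x^{jK})$, and let $\ell_j$ be the length of the path from $x^{jK}$ to $x^{(j+1)K}$. Then $\psi_j-\psi_{j+1}\ge\delta\ell_j^2/K$. After node $q$ updates, block $q$ of the Riemannian gradient has norm at most $2\delta\norm{x^+-x}$. The gradient is Lipschitz, so $\norm{\grad p(x^{jK})}=O(\ell_j)$.

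The \L{}ojasiewicz inequality on the compact analytic manifold $\D$ provides $\omega\in(0,1)$ and $C$ such that $|V-p|^\omega\le C\norm{\grad p}$ wherever $|V-p|$ is small. By concavity, $\psi_j^{1-\omega}-\psi_{j+1}^{1-\omega}\ge c\,\ell_j$ for some $c>0$ and all large $j$. Thus $\sum_j\ell_j<\infty$.

\emph{Step 2: the exceptional covariances in (b).} We exclude those $R$ for which some $R_{q,q+1}$ is singular (indices modulo $K$), or some stationary point has $\lambda_q=1$. The first set is null. For the second, put $P_k=I-x_kx_k^T$. The conditions read $P_kh_k(x)=0$ for all $k$ and $x_q^Th_q(x)=0$.

For fixed $x$, these are $\dim\D+1$ independent linear equations in $R$. Indeed, adding $tx_l^T$ to $R_{kl}$ and its transpose to $R_{lk}$ changes $h_k$ by the arbitrary vector $t$, and changes $h_l$ by $(t^Tx_k)x_l$. The solutions $(R,x)$ therefore form a manifold of dimension $\dim\Rc-1$, whose projection on $\Rc$ is null.

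\emph{Step 3: bad runs enter a null set.} Suppose that $x^i\to\bar x$. Any element of $\D_q(\bar x)$ is a limit of elements of $\D_q(x^i)$, so passing to the limit in \eqref{eq:update} shows that $\bar x$ is a fixed point. A sign change is a step of length at least $2$, so \eqref{eq:relation} eventually holds.

Countably many of the neighborhoods in Lemma~\ref{lem:saddle} cover all fixed points violating \eqref{eq:second}. If $\bar x$ is such a point, some $x^{jK}$ lies in one of the corresponding null sets $W$. For $\delta=0$, the first update ignores $x_1$. Then $W=U_1\times W'$, where $W'$ is a null set of values of $(x_2,\dots,x_K)$.

\emph{Step 4: pulling back.} For a fixed vector $b$, the map $u\mapsto(u+b)/\norm{u+b}$ is a local diffeomorphism of the sphere outside the null set $\{u^Tb=-1\}$. Its preimages of null sets are therefore null. For $\delta>0$ and a fixed sign pattern, \eqref{eq:explicit} acts on $x_q$ by such a map. By Fubini's theorem, the whole update has the same property.

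For $\delta=0$, take $(x_k)_{k\ne q}$ as the state before the update of node $q$. Up to signs, the update replaces the entry $x_{q+1}$ of this state by the unit vector along $R_{q,q+1}(x_{q+1}+b)$, where $b$ depends on the other entries. This is the previous map followed by a diffeomorphism of the sphere, so the same conclusion holds.

There are countably many finite sequences of sign patterns. The initial points of the bad runs thus form a null set, and Theorem~\ref{th:fixed} completes the proof.
\end{proof}

\section{Worst-Case Examples}

We now show that $\rho$ is exact. A poor fixed point alone would not settle this, since it could have a negligible basin of attraction. Our construction makes the inequalities in Lemma~\ref{lem:key} nearly tight, and adds a group of leading nodes that steer a random start into the poor region.

\begin{theorem}\label{th:lower}
Let $1<\rho'<\rho$ and $\varepsilon>0$. There exist $K$, $m$, $\delta_0>0$ and a non-empty open set of $R\in\Rc$, with $Q=1$ and all $M_k=m$, such that the following holds for each $\delta\in[0,\delta_0]$. With probability at least $1-\varepsilon$ over the initialization, the iterates converge and satisfy $p(x^i)\le p^\star/\rho'$ for all $i$.
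\end{theorem}

\begin{proof}
\emph{Step 1: the extremal profile.} Fix $\rho''\in(\rho',\rho)$. We first find $\theta\in(0,1)$ and a list $(v_j,w_j)_{j=1}^N$, with $N\geq2$ and $w_j\ge0$, such that
\begin{equation}\label{eq:list}
|v(J)|\le\theta\sqrt{|J|(N-|J|)}\ \ \forall J,\qquad \sum_jw_j^2\le\theta N,\qquad \sum_j\sqrt{v_j^2+w_j^2}\ge N\sqrt{\rho''},
\end{equation}
where $v(J)=\sum_{j\in J}v_j$. Start from
\[
v_j=\sqrt{j(N-j)}-\sqrt{(j-1)(N-j+1)},\qquad w_j=\sqrt{\max(\tau^2-v_j^2,0)} .
\]
The $v_j$ decrease and sum to zero, so the first condition holds with $\theta=1$. They are the averages of the derivative of $\sqrt{u(1-u)}$ over $N$ equal subintervals of $[0,1]$, and converge to it in $L^1$ as step functions. Substituting $u=(1-\sin\phi)/2$ shows that the modulus of this derivative is distributed as $\tan\phi$, where $\phi$ has density $\cos\phi$ on $(0,\pi/2)$. With $\tau=\tan\alpha$, as $N\to\infty$,
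\begin{align*}
\frac1N\sum_jw_j^2&\to\int_0^\alpha(\sec^2\alpha-\sec^2\phi)\cos\phi\,d\phi=\tau\sqrt{1+\tau^2}-\arsinh\tau=1,\\
\frac1N\sum_j\sqrt{v_j^2+w_j^2}&\to\tau\sin\alpha+\int_\alpha^{\pi/2}\sin\phi\,d\phi=\sec\alpha=\sqrt\rho .
\end{align*}
Choose $\theta<1$ with $\theta^2\rho>\rho''$, multiply all $v_j$ and $w_j$ by $\theta$, and take $N$ large. This gives \eqref{eq:list}. Below, $C$ denotes constants that depend only on the list.

\emph{Step 2: the network.} Take $n_0$ leading nodes with $v_k=w_k=0$, followed by $t\ge1$ copies of the list, so that $K=n_0+tN$. Let $m\ge3$, and let $a_k,b_k$ be the first two entries of $x_k$. The pair $(a_k,b_k)$ ranges over the closed unit disc. Define $E_k\in\R^{2\times m}$ and the off-diagonal blocks of $R^0$ by
\[
g_k=E_kx_k=(a_k,\ v_ka_k+w_kb_k)^T,\qquad R^0_{kl}=\eta E_k^TE_l,\qquad \eta=\big(2\max_k\norm{E_k}^2\big)^{-1}.
\]
With identity diagonal blocks, $R^0\succeq I/2$. Its objective is $K+\eta F$, where $F=\norm{\sum_kg_k}^2-\sum_k\norm{g_k}^2$. For $r\in(0,1)$, let
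\[
\Omega_k=\{(a,b)\mid a^2+b^2\le1,\ \ a\ge1-r^{3/2},\ \ |b|\le w_kr+r^2\}.
\]
We write $x_k\in\Omega_k$ for $(a_k,b_k)\in\Omega_k$. The parameters will be fixed in the order $r$ (small), $n_0$, $t$, $m$ (all large), and finally $\delta_0$ and the neighborhood of $R^0$.

\emph{Step 3: an invariant region.} When node $q$ updates, let $S$ be the set of the other nodes that have already had a turn. Thus $S=\{1,\dots,q-1\}$ in the first round, and $S$ contains every $k\neq q$ afterwards. Assume that $n=|S|\ge1$ and that $x_k\in\Omega_k$ for all $k\in S$. Up to a constant, the terms of $F$ involving only $S\cup\{q\}$ are
\begin{equation}\label{eq:reduced}
\norm{g(s)}^2+2x_q^TE_q^Tg(s),\qquad g(s)=\sum_{k\in S}s_kg_k .
\end{equation}
\emph{We claim that every maximizer of \eqref{eq:reduced} over $(s,x_q)$ has all $s_k$ equal, and that $x_q$, multiplied by this common sign, satisfies the last two inequalities defining $\Omega_q$ strictly.}

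If $n\le n_0$, then $g(s)=(\sum_Ss_ka_k,0)^T$ with all $a_k>0$. The claim then holds, with $(a_q,b_q)=\pm(1,0)$.

Now let $n>n_0$. Then $S$ is obtained by deleting at most $N$ nodes from a set made of the leading nodes and complete copies of the list. Hence $|v(S)|\le C$ and $\sum_Sw_k^2\le\theta n+C$. Split $S$ into sets $J,J'$ of sizes $1\le j\le j'$. Applying \eqref{eq:list} to each copy and then the Cauchy--Schwarz inequality gives $|v(J)|\le\theta\sqrt{j(j'+N)}$. Also $|v(J)|\le Cj$, $|v(J')|\le|v(J)|+C$ and $\norm{g_k-(1,v_k)^T}\le Cr$. Therefore
\[
\Big(\sum_Jg_k\Big)^T\Big(\sum_{J'}g_k\Big)\ge jj'+v(J)v(J')-Crjj'\ge(1-\theta^2-Cr)jj'-Cj .
\]
After maximization over $x_q$, \eqref{eq:reduced} equals $\norm{g(s)}^2+2\norm{E_q^Tg(s)}$. Starting from equal signs and flipping $J$ lowers the first term by four times the inner product above, and raises the second by at most $Cj$. Since $j'\ge n_0/2$, this is a strict loss for small $r$ and large $n_0$.

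The signs are thus equal, say to $+1$. Write $g(s)=(\sigma_1,\sigma_2)^T$. Then
\[
\sigma_1\ge n(1-r^{3/2}),\qquad |\sigma_2|\le|v(S)|+\sum_S\big(|v_k|r^{3/2}+w_k^2r+w_kr^2\big)\le\theta rn+Cr^{3/2}n+C .
\]
Put $\theta'=(1+\theta)/2$. For small $r$ and then large $n_0$, we get $|\sigma_2|\le\theta'rn$ and $\sigma_1+v_q\sigma_2\ge\theta'n$. The optimal $(a_q,b_q)$ is the unit vector along $(\sigma_1+v_q\sigma_2,\ w_q\sigma_2)$. It satisfies $|b_q|\le w_qr$ and $a_q\ge1-w_q^2r^2>1-r^{3/2}$, which proves the claim.

\emph{Step 4: the gap.} If $x_k\in\Omega_k$ for every $k$, the same estimate of $\sigma_2$, applied to all $K$ nodes, gives $F\le(1+r^2)K^2$. On the other hand, taking each $(a_k,b_k)$ to be a unit vector along $(v_k,w_k)$ gives $F\ge\rho''(K-n_0)^2-CK$. We also require $\rho'(1+r^2)<\rho''$, and take $t$ large. Then $p(x)<p^\star/\rho'$ whenever $x$ or $-x$ lies in $\prod_k\Omega_k$. This holds for $R^0$ and for all sufficiently close $R$.

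\emph{Step 5: random initialization.} By compactness, there is $\zeta>0$ such that every $\zeta$-approximate maximizer of \eqref{eq:reduced} has equal signs and, after multiplication by that sign, has $x_q\in\Omega_q$. This $\zeta$ does not depend on $m$, because \eqref{eq:reduced} involves only the pairs $(a_k,b_k)$.

Before its first turn, a node can only change sign, and its initial pair $(a_k,b_k)$ tends to zero in probability as $m\to\infty$. Fix $m$ so that, with probability at least $1-\varepsilon/2$, the terms of $F$ omitted from \eqref{eq:reduced} always sum to at most $\zeta/4$ in modulus. For $R$ near $R^0$ and small $\delta$, the objective in \eqref{eq:update} is uniformly within $\eta\zeta/4$ of $K+\eta F$. Every update after the first is then a $\zeta$-approximate maximizer of \eqref{eq:reduced}.

At the first update, for $R=R^0$, we have $h_1(x^+)=\eta(\sum_{k\ge2}s_ka_k)e_1$, where $e_1$ is the first coordinate vector. Almost surely this is nonzero for every $s$. After shrinking $\delta_0$ and the neighborhood, \eqref{eq:explicit} gives $x_1^+\in\pm\Omega_1$ with probability at least $1-\varepsilon/2$. On both events, induction shows that $x^i\in\pm\prod_k\Omega_k$ for all $i\ge K$. Step~4 and monotonicity give the bound for all $i$.

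For $\delta>0$, convergence was shown in Step~1 of the proof of Theorem~\ref{th:random}. For $\delta=0$ and $i\ge K$, the tie-breaking rule keeps all signs at $+1$. Each update then raises $p$ by $\norm{h_q}\norm{x^+-x}^2$, and $\norm{h_q}$ is bounded away from zero by Step~3. The same argument therefore applies.
\end{proof}

Together with Theorem~\ref{th:random}, this shows that $\rho$ cannot be lowered in Theorem~\ref{th:random}, nor in Theorem~\ref{th:fixed} for $Q=1$.

The construction also isolates the role of the $G_k$. Suppose that they are frozen at $+1$, which gives block coordinate ascent. The first condition in \eqref{eq:list} is then only needed in the form $\sum_jv_j=0$. The proof applies to the list $v=(L,-L)$, $w=(0,0)$, and produces a loss arbitrarily close to $L^2$ for any $L$. Optimizing one sign per node thus reduces an unbounded worst-case loss to $\rho$.

Our last example concerns the $\ell_1$ regularizer used in \cite{source}. Its kinks can suppress the small components through which the iterates would otherwise escape a poor filter.

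\begin{theorem}\label{th:l1}
Let $Q=1$, $\delta=0$, $K\ge2$ and $\mu>0$.
\begin{itemize}
\item[(a)] For every $R\in\Rc$, we have $p^\star\le K^2$ and $p(x^i)\ge K$ for all $i\ge1$.
\item[(b)] For every $\varepsilon>0$, there exist $m$ and a non-empty open set of $R\in\Rc$, with all $M_k=m$, on which every global maximizer of $p(x)-\mu\norm x_1$ over $\D$ has power at least $K^2-\varepsilon$. Yet, with probability at least $1-\varepsilon$ over the initialization, $p(x^i)\le K+\varepsilon$ for all $i\ge K$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) A sum of $K$ unit-variance signals has power at most $K^2$. Changing the signs of the blocks of $x^{i+1}$ preserves both its penalty and its membership in $\D_q(x^i)$. The average of $p$ over all such changes is $K$, so $p(x^{i+1})\ge K$.

(b) Choose $\gamma\in(0,1)$ with $4\gamma K<\mu$ and $2\gamma K^2<\varepsilon$. Let $R^0_{kl}=\Sigma=\operatorname{diag}(1-\gamma,\gamma,\dots,\gamma)$ for $k\ne l$, so that $R^0=I\otimes(I-\Sigma)+\mathbf{1}\mathbf{1}^T\otimes\Sigma\succ0$. For $R$ near $R^0$, the filter $(e_1,\dots,e_1)$ has power at least $K^2-\varepsilon$ and the smallest possible penalty. This proves the first assertion.

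If $2\norm h_\infty<\mu$, every unit vector $u$ satisfies
\begin{equation}\label{eq:sparse}
2h^Tu-\mu\norm u_1\le-(\mu-2\norm h_\infty)\norm u_1\le-(\mu-2\norm h_\infty).
\end{equation}
The bound is attained, and only at vectors $\pm e_j$ for which $|h_j|$ is maximal.

Fix $\beta>0$, small in terms of $\gamma$ and $K$. As $m\to\infty$, the following two events have probability tending to one:
\begin{itemize}
\item[(i)] all entries of $x^0$, and all products $x_k^{0T}\Sigma x_l^0$ with $k\ne l$, have modulus at most $\beta$;
\item[(ii)] for every sign pattern $s$, the first entry of $\Sigma\sum_{k\ge2}s_kx_k^0$ is strictly smaller in modulus than some other entry.
\end{itemize}
For (ii), the direction of $\sum_{k\ge2}s_kx_k^0$ is that of a standard Gaussian vector $z$, and $\gamma\max_{j\ge2}|z_j|\to\infty$ in probability. Fix a large $m$. Then take a neighborhood of $R^0$, of radius at most $\beta$, so small that with probability at least $1-\varepsilon$, (i) holds and (ii) holds for the perturbed vectors $\sum_{k\ge2}s_kR_{1k}x_k^0$.

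By \eqref{eq:sparse}, the first update sets $x_1=\pm e_j$ for some $j\ne1$. Suppose that, when node $q$ updates, the $n\ge1$ other nodes that have had a turn all equal $\pm e_j$. For every sign pattern, $\norm{h_q}_\infty\le\gamma K+O(\beta)<\mu/2$, where the implied constants depend only on $K$. So the new block is some $\pm e_l$, and all such candidates carry the same penalty.

The best candidate with $l=j$ has power $K+\gamma n(n+1)+O(\beta)$. Those with $l\ne j$ have power at most $K+\gamma n(n-1)+O(\beta)$. Hence $l=j$. By induction, all blocks equal $\pm e_j$ for $i\ge K$, and $p(x^i)\le K+\gamma K^2+O(\beta)\le K+\varepsilon$.
\end{proof}

\section{Conclusion and Future Work}

For single-output SUMCORR filtering, and under the conditions of Theorem~\ref{th:random}, the stationarity guarantee of NS-DASF can be strengthened to a fraction $1/\rho\approx38.1\%$ of the optimal power, and to no larger constant. With an $\ell_1$ penalty, the worst-case fraction is $1/K$. Both lower bounds use many sensors per node, and the first also uses many nodes. The exact ratio for a fixed $K$ without penalty remains open, as does the best constant for $Q\ge2$. It would also be useful to remove the convergence and equal-size assumptions from Theorem~\ref{th:random}(b), and to treat networks in which several nodes share one matrix $G_k$.

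\end{document}
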